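\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[top=1in,bottom=1in,left=1.3in,right=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\FDP}{\textnormal{FDP}}
\newcommand{\FDR}{\textnormal{FDR}}
\newcommand{\BH}{\textnormal{BH}}
\DeclareMathOperator{\Var}{Var}

\title{The false discovery rate under a dependency graph\\ is governed by its cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

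\begin{abstract}
We ask which dependency graphs give the Benjamini--Hochberg (BH) procedure a false discovery rate (FDR) guarantee that does not deteriorate with the number of hypotheses. If the graph has no clique of more than $\omega$ nodes, we show that BH at level $\alpha$ has FDR at most $\alpha\log(1/\alpha)+27\omega^{3/2}\alpha$, whatever the size, degrees or chromatic number of the graph, and that the excess over the nominal level vanishes as the number of rejections grows. The leading term is sharp. For classes of graphs closed under deleting nodes, bounded cliques are also necessary. On perfect graphs we identify the analogue of the Benjamini--Yekutieli correction as the average logarithmic clique size, confirming a conjecture of Nguyen and Fithian there. On general graphs the conjecture fails, and the inflation can be a power of $\omega$. Our main tool is a law of large numbers for rare events that depends on the graph only through its clique number.
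\end{abstract}

\section{Introduction}

The procedure of \citet{BH95} controls the false discovery rate (FDR) of $m$ independent tests at its nominal level $\alpha$. With no assumption on the dependence, the FDR can be larger by the factor $L_m:=\sum_{j=1}^m 1/j$, and dividing $\alpha$ by this factor is the BY correction of \citet{BY01}. Most analysts skip the correction. It therefore matters how much independence BH needs in order to be safe without it.

\citet{NF25} gave this question a precise form. They assume only a \emph{dependency graph} $\DD$, in which each $p$-value is independent of its non-neighbors, and they ask for the worst-case FDR $\gamma_\DD(\alpha)$ of BH. Their upper bound is in terms of degrees. It is about $\alpha b$ for many independent blocks of size $b$, and about $\alpha\log m$ for a balanced complete bipartite graph. Their lower bound places independent bad examples on disjoint cliques, giving about $\alpha\log b$ and $O(\alpha)$ in these two cases. They conjecture that the truth lies much nearer the lower bound. Their own procedures avoid the question, at the price of knowing the graph and solving independent set problems on it.

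Our contribution is to show that large cliques are the only obstruction to a guarantee that is free of $m$. If the largest clique of $\DD$ has $\omega$ nodes, then
\begin{equation}\label{eq:headline}
 \gamma_\DD(\alpha)\le\alpha\big(\log(1/\alpha)+27\,\omega^{3/2}\big).
\end{equation}
Each $p$-value may depend on a constant fraction of the others, and the graph may have no independent set containing a constant fraction of the nodes. Under the global null, the worst case over such graphs is $\alpha L_\omega$ to first order in $\alpha$: the BY factor, with the clique number in place of $m$. When BH makes many rejections, it needs asymptotically no correction at all.

We also determine how far the conjecture holds quantitatively. On perfect graphs, which include block and banded dependence, the clique lower bound is asymptotically exact. On general graphs it is not. We construct graphs on which every clique lower bound tends to zero while the FDR tends to one. So a power of $\omega$ must appear in \eqref{eq:headline}, where one would have guessed $\log\omega$.

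Section \ref{sec:results} states these results. Section \ref{sec:variance} proves the variance inequality on which they rest, and Section \ref{sec:fdr} derives the FDR bounds from it. Section \ref{sec:discussion} compares with existing procedures. Two constructions are deferred to the appendices.

\subsection{Prior work.}

The factor $L_m$ and the distributions that attain it go back to \citet{Hommel83}. Bounds free of $m$ are known under several restrictions. \citet{Su18} proved the bound $\alpha+\alpha\log(1/\alpha)$ when the nulls are independent or positively regression dependent, and showed that the logarithm is needed. He called a class of distributions \emph{FDR-consistent} if the FDR of BH tends to zero with $\alpha$, uniformly over the class. \citet{CRW22} treat negative dependence. For Gaussian statistics, \citet{Lei26} treats common-factor models and \citet{SG26} treat decaying correlations. The latter paper also surveys related results, including one for Gaussian covariance graphs of bounded degree. Its passage from variance bounds to FDR bounds along dyadic thresholds is similar to our Section \ref{sec:proofmain}. All of these results restrict the sign or the parametric form of the dependence, and we restrict neither. Asymptotic results such as those of \citet{STS04} assume that the empirical distribution of the null $p$-values converges. Here we derive such convergence, in relative error and far into the tail, from the graph alone.

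The usual tools for dependency graphs involve neighborhood sizes \citep{CS04} or the fractional chromatic number \citep{Janson04}. Both are unbounded even on triangle-free graphs. The closest result we know in terms of cliques is the bound of \citet{AK98} on the Lov\'asz theta function. For $n$ events of probability $t$, it bounds the variance of their count by a multiple of $n^{1-2/(\omega+1)}\cdot nt$. This gives concentration only when the expected count $nt$ exceeds a power of $n$, and a bound free of $m$ requires concentration as soon as $nt$ is large.

\section{BH in dependency graphs}\label{sec:results}

\subsection{Multiple testing and the graph model}

Let $p_1,\dots,p_m\in[0,1]$ be $p$-values, let $\cH_0\subset[m]$ index the true nulls, and put $\pi_0=|\cH_0|/m$. Null $p$-values are super-uniform, meaning $\PP(p_i\le t)\le t$. A rejection set $\cR$ of size $R=|\cR|$ has $\FDP=|\cR\cap\cH_0|/\max(R,1)$ and $\FDR=\EE[\FDP]$. Throughout, $\alpha\in(0,1)$ and logarithms are natural. Following \citet{BR08}, $\cR$ is \emph{self-consistent} at level $\alpha$ if $p_i\le\alpha R/m$ for all $i\in\cR$. The procedure $\BH(\alpha)$ returns the largest self-consistent set.

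For a graph $\DD$ on $[m]$, let $N_i$ consist of $i$ and its neighbors, and put $N_i^\circ=N_i\setminus\{i\}$. As in \citet{NF25}, $\DD$ is a \emph{dependency graph} for $p$ if $p_i$ is independent of the vector $(p_j)_{j\notin N_i}$ for each $i$. This property passes to induced subgraphs $\DD[A]$. We write $\omega(\DD)$ for the size of a largest clique and $\chi(\DD)$ for the chromatic number, so that $\omega(\DD)\le\chi(\DD)\le\max_i|N_i|$.

Let $\gamma_\DD(\alpha)$ be the supremum of the FDR of $\BH(\alpha)$ over all $\cH_0$ and all distributions with dependency graph $\DD$. Let $\gamma^0_\DD(\alpha)$ be the same supremum with $\cH_0=[m]$. This is the worst-case size of the test of \citet{Simes86}.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Suppose $p$ has a dependency graph with clique number at most $\omega$. Let $\cR$ be $\BH(\alpha)$, or any other procedure that is self-consistent at level $\alpha$.
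\begin{enumerate}[label=(\alph*)]
\item $\FDR\le\alpha\big(\log(1/\alpha)+27\omega^{3/2}\big)$.
\item For every $r\ge1/\alpha$,
\[
 \EE\big[(\FDP-\pi_0\alpha)_+\,1\{R\ge r\}\big]\le\alpha\cdot200^\omega(\alpha r)^{-1/(24\omega)}.
\]
\item If $\cH_0=[m]$, then $\FDR\le\alpha L_\omega+C\omega^3\alpha^2\log(e/\alpha)$ for an absolute constant $C$.
\end{enumerate}
\end{theorem}

The leading terms in (a) and (c) cannot be improved.

\begin{proposition}\label{prop:sharp}
For each fixed $\omega\ge2$, as $\alpha\to0$,
\[
 \sup_{\omega(\DD)\le\omega}\gamma_\DD(\alpha)\sim\alpha\log(1/\alpha),\qquad
 \sup_{\omega(\DD)\le\omega}\gamma^0_\DD(\alpha)\sim\alpha L_\omega .
\]
\end{proposition}

Theorem \ref{thm:main} characterizes FDR consistency in the dependency graph model. It also characterizes when any valid procedure can keep up with BH.

\begin{corollary}\label{cor:dichotomy}
For a class $\cG$ of graphs closed under taking induced subgraphs, the following are equivalent.
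\begin{enumerate}[label=(\roman*)]
\item $\sup_{\DD\in\cG}\omega(\DD)<\infty$.
\item $\sup_{\DD\in\cG}\gamma_\DD(\alpha)\to0$ as $\alpha\to0$.
\item $\sup_{\DD\in\cG}\gamma_\DD(\alpha)<1$ for some $\alpha$.
\item For all $0<\alpha'<\alpha<1$ there is an $r$ such that, for every $\DD\in\cG$, some procedure controls the FDR at level $\alpha$ under $\DD$ and agrees with $\BH(\alpha')$ whenever the latter makes at least $r$ rejections.
\end{enumerate}
Under (i), the procedure in (iv) can be taken to run in time $O(m\log m)$ and to use nothing about $\DD$ except the bound on its clique number.
\end{corollary}

For a single graph, a few large cliques should count only in proportion to the nodes they cover. Form a \emph{greedy clique cover} by repeatedly removing a largest clique from what remains of $\DD$. Let $b_i$ be the size of the clique with which node $i$ is removed, and set
\[
 \ell=\frac1m\sum_{i=1}^m\log b_i .
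\]

\begin{theorem}\label{thm:cover}
For every graph $\DD$,
\begin{equation}\label{eq:cover}
 1-e^{-\alpha\ell}\le\gamma^0_\DD(\alpha)\le\gamma_\DD(\alpha)\le\alpha\Big(\log\frac1\alpha+\frac{80}m\sum_{i=1}^m b_i^{3/2}\Big).
\end{equation}
If $\chi(\DD[A])\le c\,\omega(\DD[A])$ for all $A\subset[m]$, then also
\begin{equation}\label{eq:perfect}
 \gamma_\DD(\alpha)\le\alpha\big(\ell+\log(1+\ell)+\log(c/\alpha)+4\big).
\end{equation}
\end{theorem}

The lower bound in \eqref{eq:cover} is a form of the one in \citet{NF25}; the upper bounds are ours. Graphs with $c=1$ are called perfect. They include disjoint unions of cliques, banded graphs, bipartite graphs, and the interval graphs that arise in changepoint detection \citep{DW26}. Uniformly over perfect graphs, we obtain
\[
 \gamma_\DD(\alpha)\sim\alpha\ell\qquad\text{when}\qquad\log(e/\alpha)\ll\ell\ll1/\alpha .
\]
The next theorem shows that nothing similar holds for all graphs.

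\begin{theorem}\label{thm:lower}
For each $\epsilon\in(0,1)$ there are a constant $C_\epsilon$ and, for all small $\alpha$, graphs $\DD_\alpha$ on $m=m(\alpha)$ nodes such that
\[
 \alpha^{-1}\le\log m\le\alpha^{-1-\epsilon},\qquad\omega(\DD_\alpha)\le\alpha^{-C_\epsilon},\qquad\lim_{\alpha\to0}\gamma^0_{\DD_\alpha}(\alpha)=1 .
\]
\end{theorem}

\subsection{Remarks}

\paragraph{The conjecture of Nguyen and Fithian.} Their lower bound is at most $\alpha L_{\omega(\DD)}$ for every clique cover. For the graphs of Theorem \ref{thm:lower} this is $O(\alpha\log(1/\alpha))$, although the FDR tends to one. The smallest clique number at which $\BH(\alpha)$ can have FDR $1/2$ is thus $\exp(\Theta(1/\alpha))$ among perfect graphs, but only $(1/\alpha)^{\Theta(1)}$ among all graphs. In particular, $\omega^{3/2}$ cannot be replaced by $\omega^{o(1)}$ in Theorem \ref{thm:main}(a).

\paragraph{Non-null $p$-values.} The proof of Theorem \ref{thm:main} only needs the nulls to have a dependency graph with small cliques. The non-nulls may depend on them, and on each other, in any way. Part (b) does not require the rejections to be a positive fraction of $m$, so it covers sparse signals.

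\paragraph{Constants.} We have not optimized the constants, and they are too large for calibrating BH at conventional levels.

\section{Rare events in graphs without large cliques}\label{sec:variance}

For $\mu\ge1$, define the nonincreasing function
\[
 \sigma^2(\mu)=\min\big\{2\omega,\ 200^\omega\mu^{-1/(8\omega)}\big\}.
\]

\begin{theorem}\label{thm:variance}
Let $X_1,\dots,X_n$ be Bernoulli variables with common mean $t$, having a dependency graph with clique number at most $\omega$. For every $\mu\ge\max(1,nt)$,
\[
 \Var\Big(\sum_{i=1}^nX_i\Big)\le\sigma^2(\mu)\,\mu^2 .
\]
\end{theorem}

The point is that $n$ does not appear. Write $S=\{i:X_i=1\}$ and $\nu=nt=\EE|S|$. A large variance means that $S$ tends to span many edges. Since there are no large cliques, $S$ then contains many induced stars. A node outside the neighborhoods of a star lies in $S$ independently of that star, so the leaves extend to many large independent sets within $S$. But the expected number of independent sets in $S$ is determined by the graph, and we will see that it is too small to allow this.

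\subsection{Two counting facts}

Let $i_k(F)$ be the number of independent sets of size $k$ in a set of nodes $F$. Tur\'an's theorem says that $F$ spans at most $(1-1/\omega)|F|^2/2$ edges, or equivalently
\begin{equation}\label{eq:turan}
 |F|^2\le\omega\big(|F|+2i_2(F)\big).
\end{equation}
By \citet{ES35}, any $\rho_k:=\binom{\omega+k-1}{\omega}\le k^\omega$ nodes contain an independent set of size $k$. If $|F|\ge\rho_k$, the standard double count over subsets of size $\rho_k$ gives $i_k(F)\ge\binom{|F|}k/\binom{\rho_k}k\ge(|F|/\rho_k)^k$. Hence, for every $F$,
\begin{equation}\label{eq:ramsey}
 |F|^k\le\rho_k^k\big(1+i_k(F)\big).
\end{equation}

If $I$ is an independent set disjoint from $\bigcup_{v\in F}N_v$, then applying the definition of a dependency graph to the nodes of $I$ one at a time gives
\begin{equation}\label{eq:peel}
 \PP(F\cup I\subset S)=t^{|I|}\,\PP(F\subset S).
\end{equation}
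In particular $\EE\,i_k(S)\le\nu^k/k!$. Together with \eqref{eq:turan}, this proves the first half of Theorem \ref{thm:variance}:
\begin{equation}\label{eq:crude}
 \EE|S|^2\le\omega(\nu+\nu^2)\le2\omega\mu^2 .
\end{equation}

\subsection{When neighborhoods are a small fraction of the graph}

\begin{lemma}\label{lem:sparse}
In the setting of Theorem \ref{thm:variance}, let $k\ge8\omega$ be an integer. If $\nu\ge k$ and $|N_i|\le n/(2k^2)$ for all $i$, then $\Var|S|\le7\cdot14^\omega\,\nu^2/\sqrt k$.
\end{lemma}

\begin{proof}
\emph{Step 1: pairs of a node and an independent set.} Put $x=(2k)^{2\omega}$. By \eqref{eq:ramsey} with $2k$ in place of $k$, we have $\EE|S|^{2k}\le2x^k\nu^{2k}$. Splitting on whether $|S|\le x\nu$, and using $i_k(S)\le|S|^k/k!$ in the other case,
\begin{equation}\label{eq:pairs}
 \EE\big[|S|\,i_k(S)\big]\le x\nu\,\EE\,i_k(S)+\frac{\EE|S|^{2k}}{k!\,(x\nu)^{k-1}}\le\frac{3x\,\nu^{k+1}}{k!}.
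\end{equation}

\emph{Step 2: stars.} Put $j=4\omega\le k/2$. Call $(w,J)$ a \emph{star} if $J\subset N_w^\circ$ is an independent set of size $j$, and let $T$ be the number of stars with $\{w\}\cup J\subset S$. An \emph{extension} of a star is an independent set $I$ of size $k-j$ that avoids $N_v$ for all $v\in\{w\}\cup J$. If we choose the nodes of $I$ in turn, at most $k$ neighborhoods are excluded at each step. So the number of extensions of each star is at least
\[
 \frac{n^{k-j}\big(1-1/(2k)\big)^{k-j}}{(k-j)!}\ge\frac{n^{k-j}}{2(k-j)!}.
\]
By \eqref{eq:peel}, the expected number of extended stars $(w,J,I)$ lying in $S$ is therefore at least $\EE[T]\,\nu^{k-j}/(2(k-j)!)$.

On the other hand, $J\cup I$ is an independent set of size $k$, and the pair $(w,J\cup I)$ determines $J=(J\cup I)\cap N_w$. So $S$ contains at most $|S|\,i_k(S)$ extended stars. Comparing with \eqref{eq:pairs} and using $k!/(k-j)!\ge(k/2)^j$,
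\begin{equation}\label{eq:stars}
 \EE[T]\le6x\,(2/k)^j\,\nu^{j+1}\le\nu\big(5\nu/\sqrt k\big)^j .
\end{equation}
The last step uses $x^{1/j}=\sqrt{2k}$ and $6^{1/4}\cdot2\sqrt2<5$.

\emph{Step 3: edges.} Let $d_w=|S\cap N_w^\circ|$. Applying \eqref{eq:ramsey} to each set $S\cap N_w^\circ$ gives $\sum_{w\in S}d_w^j\le\rho_j^j(|S|+T)$, where $\rho_j\le\binom{5\omega}\omega\le14^\omega$. By H\"older's inequality and \eqref{eq:stars},
\[
 \EE\sum_{w\in S}d_w\le\nu^{1-1/j}\Big(\EE\sum_{w\in S}d_w^j\Big)^{1/j}\le14^\omega\nu\big(1+5\nu/\sqrt k\big).
\]
Non-neighbors are uncorrelated, so $\Var|S|\le\nu+\EE\sum_{w\in S}d_w$. The lemma follows because $\nu\le\nu^2/\sqrt k$.
\end{proof}

\subsection{General graphs}

\begin{proof}[Proof of Theorem \ref{thm:variance}]
Let $k=\lfloor\mu^{1/(4\omega)}\rfloor$. If $k<8\omega$, then $200^\omega\mu^{-1/(8\omega)}\ge200^\omega/\sqrt{8\omega}\ge2\omega$, and \eqref{eq:crude} suffices. So assume $k\ge8\omega$, and put $\delta=1/(4k^2)$.

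Every nonempty set of nodes $W$ has a subset $A$ with $|A|\ge\delta^{\omega-1}|W|$ and $|N_i^\circ\cap A|\le\delta|A|$ for all $i\in A$. To find it, start from $A=W$ and replace $A$ by $N_i^\circ\cap A$ whenever some $i\in A$ violates the second condition. Each replacement lowers the clique number and leaves a nonempty set, so there are at most $\omega-1$ of them.

Remove such subsets $A$ one after another, as long as the remaining set $W$ has $t|W|\ge\mu/k$. Since $\mu\ge k^{4\omega}\ge k(4k^2)^\omega$, each removed set satisfies
\[
 |A|\ge t|A|\ge\delta^{\omega-1}\mu/k\ge1/\delta .
\]
Thus $t|A|\ge k$, and $|N_i\cap A|\le2\delta|A|=|A|/(2k^2)$ for $i\in A$. By Lemma \ref{lem:sparse}, the standard deviation of $|S\cap A|$ is at most $\sqrt{7\cdot14^\omega}\,k^{-1/4}\,t|A|$. By \eqref{eq:crude}, that of $|S\cap W|$ for the final remainder is at most $\sqrt{2\omega}\,\mu/k\le k^{-1/4}\mu$. The triangle inequality in $L^2$ now gives
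\[
 \Var|S|\le\big(\sqrt{7\cdot14^\omega}+1\big)^2\mu^2/\sqrt k\le9\cdot14^\omega\mu^2/\sqrt k .
\]
Finally, $k\ge\mu^{1/(4\omega)}/2$ and $9\sqrt2\cdot14^\omega\le200^\omega$.
\end{proof}

\section{From variance bounds to FDR bounds}\label{sec:fdr}

\subsection{Bounded cliques}\label{sec:proofmain}

We first pass to exactly uniform variables. Take independent uniforms $U_1,\dots,U_m$, independent of $p$. For $i\in\cH_0$, let $F_i$ be the distribution function of $p_i$ and put
\[
 \tilde p_i=F_i(p_i-)+U_i\big(F_i(p_i)-F_i(p_i-)\big)\le F_i(p_i)\le p_i .
\]
For $i\notin\cH_0$, put $\tilde p_i=U_i$. Each $\tilde p_i$ is uniform, and $\DD$ is a dependency graph for $\tilde p$. Write $V_A(t)=\#\{i\in A:\tilde p_i\le t\}$. A self-consistent procedure rejects at most $V_A(\alpha R/m)$ nulls in $A$.

Small values of $R$ are handled by the argument of \citet{BY01}. A rejected null $i$ has $\lceil m\tilde p_i/\alpha\rceil\le R$, and this ceiling takes each positive integer value with probability at most $\alpha/m$. Hence, for every integer $r\ge1$,
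\begin{equation}\label{eq:BY}
 \EE\Big[\frac{|\cR\cap\cH_0\cap A|}R\,1\{1\le R\le r\}\Big]\le\frac{\alpha|A|}m\,L_r .
\end{equation}

For large values of $R$, suppose $\omega(\DD[A])\le\omega$ and $|A|\le n$, and let $\mu_0,\mu_1,\dots$ be at least $1$. Bounding a supremum by the square root of a sum of squares, Theorem \ref{thm:variance} gives
\begin{equation}\label{eq:max}
 \EE\sup_{h\ge0}\Big(\frac{V_A(\mu_h/n)}{\mu_h}-\frac{|A|}n\Big)_+\le\Big(\sum_{h\ge0}\sigma^2(\mu_h)\Big)^{1/2}.
\end{equation}
We will use two estimates for the right side. For $0<\epsilon\le1$,
\begin{equation}\label{eq:sums}
 \sum_{h\ge0}(1+\epsilon)^{-h/(8\omega)}\le1+\frac{8\omega}{\log(1+\epsilon)}\le\frac{13\omega}\epsilon,
 \qquad
 \sum_{h\ge0}\sigma^2(2^h)\le137\,\omega^3 .
\end{equation}
In the second sum, the terms with $h<62\omega^2$ contribute at most $124\omega^3$. The others contribute at most $13\omega$, by the first estimate and $2^{62/8}>200$.

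Let $\Phi(A)=\EE[|\cR\cap\cH_0\cap A|/\max(R,1)]$ be the share of the FDR due to $A$. It is additive over disjoint sets.

\begin{lemma}\label{lem:share}
Let $\cR$ be self-consistent at level $\alpha$. If $A$ is nonempty, $\omega(\DD[A])\le\omega$ and $a=\alpha|A|/m$, then $\Phi(A)\le a\big(\log(1/a)+27\omega^{3/2}\big)$.
\end{lemma}

\begin{proof}
Put $n=|A|$. By \eqref{eq:BY}, the event $R\le1/a$ contributes at most $a(1+\log(1/a))$. If $R>1/a$, choose $h$ with $aR\le2^h<2aR$. Then $V_A(\alpha R/m)/R\le2a\,V_A(2^h/n)/2^h$. By \eqref{eq:max} and \eqref{eq:sums}, this event contributes at most $2a(1+12\omega^{3/2})$. Now add the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(a).} This is Lemma \ref{lem:share} with $A=[m]$.

\emph{(b).} Put $\epsilon=(\alpha r)^{-1/(24\omega)}\le1$ and $\mu_h=\alpha r(1+\epsilon)^h$. Let $\Delta$ be the supremum in \eqref{eq:max} for $A=\cH_0$ and $n=m$. When $R\ge r$, some $h$ satisfies $\alpha R\le\mu_h\le(1+\epsilon)\alpha R$, so
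\[
 \FDP\le\alpha(1+\epsilon)(\pi_0+\Delta)\le\pi_0\alpha+\alpha(\epsilon+2\Delta).
\]
By \eqref{eq:sums}, $\sum_h\sigma^2(\mu_h)\le200^\omega\epsilon^3\cdot13\omega/\epsilon$. Therefore
\[
 \epsilon+2\,\EE\Delta\le\epsilon\big(1+2\sqrt{13\omega\cdot200^\omega}\big)\le200^\omega\epsilon .
\]

\emph{(c).} We may assume $\alpha\le1/4$. Under the global null $\FDR=\PP(R\ge1)$, and \eqref{eq:BY} gives $\PP(1\le R\le\omega)\le\alpha L_\omega$. Let $r_h=(\omega+1)2^h$ and $\mu_h=2\alpha r_h$ for $h\ge0$. If $r_h\le R<2r_h$, then $S_h=\{i:\tilde p_i\le\mu_h/m\}$ has at least $r_h$ elements.

On that event \eqref{eq:turan} gives $2i_2(S_h)\ge r_h^2/(\omega(\omega+1))$, while $\EE[2i_2(S_h)]\le\mu_h^2$. So $\PP(|S_h|\ge r_h)\le8\omega^2\alpha^2$. We use this for the indices with $\mu_h<1$, of which there are at most $\log_2(1/\alpha)$. For the others, $r_h-\mu_h\ge\mu_h/(4\alpha)$, so Chebyshev's inequality gives $\PP(|S_h|\ge r_h)\le16\alpha^2\sigma^2(\mu_h)$. By \eqref{eq:sums} and the monotonicity of $\sigma^2$, these bounds sum to at most $16\cdot137\,\omega^3\alpha^2$.
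\end{proof}

\subsection{Greedy clique covers}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
\emph{Lower bound.} We recall the construction of \citet{Hommel83} and \citet{NF25}. Treat the cliques of the cover independently. In a clique of size $b$, draw $j\in[b]$ with probability $\theta\alpha b/(mj)$, where $\theta=\min\{1,m/(\alpha bL_b)\}$, and otherwise let $j=0$. Give the value $\alpha j/m$ to a uniformly random set of $j$ nodes, and the value $1$ to the rest of the clique. Each $p_i$ takes each value $\alpha j/m$ with probability at most $\alpha/m$, so it is super-uniform. BH makes a rejection as soon as one clique has $j>0$. Since $\PP(j=0)=(1-\alpha bL_b/m)_+\le e^{-\alpha b\log(b)/m}$, the bound follows by multiplying over cliques.

\emph{Upper bounds.} For $h\ge0$ let $A_h=\{i:\lceil\log_2b_i\rceil=h\}$ and $q_h=|A_h|/m$, ignoring empty layers. All of $A_h$ was available when its first clique was removed, so $\omega(\DD[A_h])\le2^h$. Also $2^h\le2b_i$ for $i\in A_h$. A distribution on $\{0,1,\dots\}$ with mean $\bar h$ has entropy at most that of the geometric distribution with this mean, which is at most $1+\log(1+\bar h)$. Here $\bar h\le1+\ell/\log2$, so
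\begin{equation}\label{eq:entropy}
 \sum_hq_h\log(1/q_h)\le2+\log(1+\ell).
\end{equation}
Summing Lemma \ref{lem:share} over the layers gives
\[
 \FDR\le\alpha\Big(\log\frac1\alpha+2+\log(1+\ell)+\frac{27\cdot2^{3/2}}m\sum_ib_i^{3/2}\Big).
\]
This implies \eqref{eq:cover}, because $27\cdot2^{3/2}<77$ and $2+\ell\le\frac3m\sum_ib_i^{3/2}$.

For \eqref{eq:perfect}, we apply the argument of \citet{Su18} to an independent set $I$. The variable $M=\sup_{t>0}V_I(t)/(|I|t)$ satisfies $\PP(M\ge y)\le1/y$ \citep{Simes86}. With $a=\alpha|I|/m$, it follows that $\Phi(I)\le\EE\min(1,aM)\le a(1+\log(1/a))$. Each $A_h$ splits into at most $c2^h$ independent sets, so by concavity
\[
 \Phi(A_h)\le\alpha q_h\Big(1+\log\frac{c\,2^h}{\alpha q_h}\Big).
\]
Sum over $h$, using \eqref{eq:entropy} and $\sum_hq_h\log2^h\le\ell+\log2$.
\end{proof}

\subsection{The characterization}

\begin{proof}[Proof of Corollary \ref{cor:dichotomy}]
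Assume (i). Then (ii) and (iii) follow from Theorem \ref{thm:main}(a). For (iv), choose $\alpha''$ so that the bound in (a) at level $\alpha''$ is at most $(\alpha-\alpha')/2$. Choose $r\ge1/\alpha'$ so that the bound in (b) at level $\alpha'$ is at most $(\alpha-\alpha')/2$. Report $\BH(\alpha')$ if it makes at least $r$ rejections, and $\BH(\alpha'')$ otherwise. The first case contributes at most $\alpha'+(\alpha-\alpha')/2$ to the FDR, and the second at most $(\alpha-\alpha')/2$.

If (i) fails, then $\cG$ contains every complete graph. Given $\alpha'$ and an integer $r\ge1$, take $m$ with $\alpha'\sum_{j=r}^m1/j\ge1$. Draw $j\in\{r,\dots,m\}$ with probability proportional to $1/j$, give a uniformly random set of $j$ nodes the value $\alpha'j/m$, and give the rest the value $1$. These $p$-values are super-uniform. Under the global null, $\BH(\alpha')$ always makes at least $r$ rejections, all of them false. So (ii), (iii) and (iv) fail.
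\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Versus BY}

The BY factor $\log m$ pays for every dyadic scale at which the number of small null $p$-values might far exceed its mean. Theorem \ref{thm:variance} shows that the relative fluctuations decay geometrically after $O(\omega^2)$ scales, however many hypotheses there are. The benefit can disappear quickly once the cliques grow. By Theorem \ref{thm:lower}, there are graphs with clique number polylogarithmic in $m$ on which the level of BH must be divided by a factor of order at least $(\log m)^{1-\epsilon}$, which is nearly the whole BY correction.

\subsection{Versus graph-adapted procedures}

The $\DD$-adapted procedures of \citet{NF25} are self-consistent and \emph{neighbor-blind}: the decision on node $i$ is unchanged when the $p$-values in $N_i^\circ$ are set to $1$. They control the FDR exactly with no large constants, and remain the practical choice when the graph is known. However, none of them has property (iv) of Corollary \ref{cor:dichotomy}, even on perfect matchings.

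To see this, let every $p_i$ equal $2\alpha/3$, so that $\BH(2\alpha/3)$ rejects all $m$ hypotheses. Suppose an adapted procedure at level $\alpha$ rejects anything. Set as many entries to $1$ as possible while keeping its rejection set nonempty. Entries equal to $1$ are never rejected, and self-consistency forces at least $2m/3$ rejections, so both ends of some edge are rejected. By neighbor-blindness, one end stays rejected when the other is set to $1$, a contradiction.

\subsection{Open questions}

We have not determined the best exponent of $\omega$ in \eqref{eq:headline}; our results place it in $(0,3/2]$. We also do not know whether Theorem \ref{thm:main}(a) holds under the partial positive regression dependence of \citet{NF25}, where counts need not concentrate.

\appendix

\section{Proof of Theorem \ref{thm:lower}}

We build the $p$-values from Gaussian variables $\langle v_i,\xi\rangle$, for which orthogonality gives independence. The vectors $v_i$ must share a common component, yet every moderately large subset of them must contain an exactly orthogonal pair. Sampling from a structured family of vectors to this end is an idea of \citet{Feige97} and \citet{AS99}. Lemma \ref{lem:hit} is in the spirit of the forbidden intersection theorem of \citet{FR87}, and \citet{KR11} used hypercontractivity to find exactly orthogonal pairs on the sphere.

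\subsection{Inner products on the cube}

\begin{lemma}\label{lem:cube}
There are absolute constants $C_1,\kappa_0>0$ with the following property. Let $s\ge1$, and let $x,y\in\{\pm1\}^n$ be independent, with densities $f,g\le e^s$ relative to the uniform distribution. Put $Y=\langle x,y\rangle$ and $\kappa=s^2/n$.
\begin{enumerate}[label=(\roman*)]
\item If $1\le\kappa\le s/10^4$ and $|c|\le400$, then $\PP(|Y-cs|\le100s)\ge e^{-C_1\kappa}$.
\item If $\kappa\le\kappa_0$ and $Y\in4\mathbb Z$ almost surely, then $\PP(Y=z)\ge n^{-1/2}$ for all $z\in4\mathbb Z$ with $|z|\le100s$.
\end{enumerate}
\end{lemma}

\begin{proof}
In terms of Fourier--Walsh coefficients, let $M(\eta)=\sum_{T\subset[n]}\eta^{|T|}\hat f(T)\hat g(T)$. Expanding $\prod_j(1+x_jy_j\tanh\theta)$ shows that
\[
 \EE e^{\theta Y}=(\cosh\theta)^nM(\tanh\theta).
\]
The hypercontractive inequality \citep{Bonami70} and its reverse form \citep{Borell82,MORSS06} state that, for nonnegative $f,g$ and $0\le\eta<1$,
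\[
 \|f\|_{1-\eta}\|g\|_{1-\eta}\le M(\eta)\le\|f\|_{1+\eta}\|g\|_{1+\eta}.
\]
A density $f\le e^s$ has $\|f\|_{1+\eta}\le e^{s\eta}$ and $\|f\|_{1-\eta}\ge e^{-s\eta/(1-\eta)}$. Replacing $y$ by $-y$ handles negative $\eta$. Therefore
\begin{align}
 |\log M(\eta)|&\le4s|\eta| &&\text{for real }|\eta|\le1/2,\label{eq:Mreal}\\
 |M(\eta)-1|&\le e^{2s|\eta|}-1 &&\text{for complex }|\eta|\le1.\label{eq:Mcomplex}
\end{align}
For \eqref{eq:Mcomplex}, apply Cauchy--Schwarz to the terms $T\ne\varnothing$, and then the upper bound to the pairs $(f,f)$ and $(g,g)$.

\emph{(i).} Let $W=Y/s$ and $\Lambda(a)=\log\EE e^{\kappa aW}$. Take $\theta=\kappa a/s$ above. By \eqref{eq:Mreal}, the inequality $|\log\cosh\theta-\theta^2/2|\le\theta^4/12$, and $\kappa\le s/10^4$,
\[
 |\Lambda(a)-\kappa a^2/2|\le5\kappa|a|\qquad\text{for }|a|\le500 .
\]
Let $\PP_c$ have density $e^{\kappa cW-\Lambda(c)}$ relative to $\PP$. Markov's inequality gives
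\[
 \log\PP_c(W>c+100)\le\Lambda(c+100)-\Lambda(c)-100\kappa(c+100)\le\kappa(-5000+4500),
\]
and the same bound holds for $W<c-100$. So the event $|W-c|\le100$ has $\PP_c$-probability at least $1/2$. On this event $e^{\Lambda(c)-\kappa cW}\ge e^{-202000\kappa}$, which proves (i).

\emph{(ii).} Fourier inversion on $4\mathbb Z$, with $\theta=w/\sqrt n$, gives
\[
 \sqrt n\,\PP(Y=z)=\frac2\pi\int_{|w|\le\pi\sqrt n/4}e^{-\mathrm iz\theta}(\cos\theta)^nM(\mathrm i\tan\theta)\,dw .
\]
In this range $(\cos\theta)^n\le e^{-w^2/2}$ and $|z\theta|\le100\sqrt\kappa|w|$, and \eqref{eq:Mcomplex} gives $|M-1|\le e^{4\sqrt\kappa|w|}-1$. Along any sequence of instances with $\kappa\to0$, and hence $n\to\infty$, dominated convergence shows that the right side tends to $(2/\pi)\sqrt{2\pi}>1$.
\end{proof}

\subsection{The graph}

Fix $\epsilon$, take $\alpha$ small, and put $\lambda=\log(1/\alpha)$. Choose powers of two $s$ and $K=2^J$ with
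\[
 \tfrac12\alpha^{-1-\epsilon}<s\le\alpha^{-1-\epsilon},\qquad\lambda/\epsilon\le K<2\lambda/\epsilon .
\]
Define dimensions and weights by
\[
 n_h=\frac{2^hs^2}K,\quad a_h=\frac{K}{4^hs^2}\quad(0\le h\le J),\qquad n_{J+1}=Ks^2,\quad a_{J+1}=a_J=\frac1{Ks^2}.
\]
Let $\Omega_h$ be the set of vectors in $\{\pm1\}^{n_h}$ with an even number of negative entries. Since $4$ divides $n_h$, inner products within $\Omega_h$ lie in $4\mathbb Z$. Give $\Omega=\prod_{h=0}^{J+1}\Omega_h$ the uniform measure. For $x=(x^h)_h\in\Omega$ let $u(x)=(\sqrt{a_h}\,x^h)_h$, so that $\|u(x)\|^2=\sum_ha_hn_h\le3$. Put $\beta=400K/s$, and call $x$ and $y$ \emph{partners} if $\langle u(x),u(y)\rangle=-\beta$.

\begin{lemma}\label{lem:hit}
If $\cA,\cB\subset\Omega$ have measure at least $e^{-s/3}$, then at least a fraction $q:=e^{-2C_1K}/(2s\sqrt K)$ of the pairs in $\cA\times\cB$ are partners.
\end{lemma}

\begin{proof}
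Draw $x\in\cA$ and $y\in\cB$ uniformly and independently, and reveal their blocks in order. The marginal density of a prefix of $x$ is at most $e^{s/3}$, and it is below $e^{-s/3}$ with probability at most $e^{-s/3}$. Outside that event, the next block has conditional density at most $2e^{2s/3}\le e^s$ relative to the full cube. The same holds for $y$. So at each stage Lemma \ref{lem:cube} applies conditionally, except on an event of probability at most $2e^{-s/3}$.

Let $Y_h=\langle x^h,y^h\rangle$, and let $z_h=-\beta-\sum_{g<h}a_gY_g$ be the remaining distance to the target. Initially $|z_0|=400sa_0$. Suppose $h\le J$ and $|z_h|\le400sa_h$. Part (i), with $\kappa=K2^{-h}$, gives $|z_{h+1}|\le100sa_h$ with conditional probability at least $e^{-C_1K2^{-h}}$. For $h<J$ this is the hypothesis for the next stage. For $h=J$ it says that $z_{J+1}/a_{J+1}$, which lies in $4\mathbb Z$, has absolute value at most $100s$. By part (ii), with $\kappa=1/K$, the last block hits this value with conditional probability at least $1/(s\sqrt K)$. Altogether, $x$ and $y$ are partners with probability at least $2q-2(J+2)e^{-s/3}$, which exceeds $q$ for small $\alpha$.
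\end{proof}

Sample $m=2^{s/8}$ independent uniform points $x_1,\dots,x_m\in\Omega$, and join $i$ to $j$ unless $x_i$ and $x_j$ are partners. The stated bounds on $\log m$ hold for small $\alpha$. We bound the clique number by the counting method of \citet{AR05}.

Let $k=2\lceil s/q\rceil$. Let $\cA_j$ be the set of points with no partner among $x_1,\dots,x_j$, with $\cA_0=\Omega$. If $\cA_j$ has measure below $e^{-s/3}$, put $\cB_j=\cA_j$. Otherwise let $\cB_j$ be the set of points that are partners of less than a fraction $q$ of $\cA_j$. By Lemma \ref{lem:hit}, $\cB_j$ has measure below $e^{-s/3}$ in both cases.

Suppose $\{1,\dots,k\}$ is a clique, so that $x_{j+1}\in\cA_j$ for all $j<k$. Whenever $x_{j+1}\notin\cB_j$, the measure of $\cA_j$ is at least $e^{-s/3}$, and that of $\cA_{j+1}$ is at most $1-q$ times as large. This happens at most $1+s/(3q)\le k/2$ times. So $x_{j+1}\in\cB_j$ for at least $k/2$ values of $j$, an event of probability at most $2^ke^{-sk/6}$. The expected number of cliques of size $k$ is thus at most $(2me^{-s/6})^k\to0$. Moreover $k\le\alpha^{-C_\epsilon}$ for a suitable $C_\epsilon$.

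We need one more property. Put $u_i=u(x_i)$, $\tau=2\lambda/\beta\le s/200$, and $Q=m^{-2}\sum_{i,j}e^{\tau\langle u_i,u_j\rangle}$. For independent uniform points of $\Omega_h$ we have $\EE e^{\theta Y_h}\le2e^{n_h\theta^2/2}$. Since $\sum_ha_h^2n_h\le2K/s^2$,
\[
 \EE Q\le e^{3\tau}/m+2^{J+2}e^{\tau^2K/s^2}\le1+4K\alpha^{-\epsilon/40000}.
\]
By Markov's inequality, we can fix a sample with $Q\le\alpha^{-\epsilon/4}$ and no clique of size $k$. This defines $\DD_\alpha$.

\subsection{The $p$-values}

Let $v_i=\sqrt\tau\,(\sqrt\beta,u_i)$. Non-neighbors have orthogonal vectors, and $\|v_i\|^2\le4\tau\le s/50$. Let $\mathcal T=\{2^{-h}:h\in\mathbb Z,\ s/16\le h\le s/8\}$. For each $t\in\mathcal T$, draw a standard Gaussian vector $\xi^t$ and uniforms $U_1^t,\dots,U_m^t$, all independently. Set
\[
 f_i^t=e^{\langle v_i,\xi^t\rangle-\|v_i\|^2/2},\qquad X_i^t=1\{U_i^t\le tf_i^t\},\qquad p_i=\min\{2t:X_i^t=1\},
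\]
with $p_i=1$ if there is no such $t$. By orthogonality, $\DD_\alpha$ is a dependency graph for $p$. Each $p_i$ is super-uniform, because $\PP(p_i\le y)\le\sum_{t\in\mathcal T:\,2t\le y}t\le y$ for $y<1$.

Fix $t$, drop it from the superscripts, and let $\xi_0$ be the first coordinate of $\xi$. Then
\[
 \frac1m\sum_if_i=e^{\sqrt{2\lambda}\,\xi_0-\lambda}\,G,
\]
where $G$ is independent of $\xi_0$, with $\EE G=1$ and $\EE G^2=Q$. The first factor exceeds $16/\alpha$ with probability at least a constant times $\alpha/\sqrt\lambda$. The Paley--Zygmund inequality gives $\PP(G\ge1/2)\ge\alpha^{\epsilon/4}/4$. Also $\EE(f_i-1/t)_+\le t\,\EE f_i^2\le2^{-s/16}e^{s/50}\le e^{-s/50}$. So with probability at least $2\alpha^{1+\epsilon/2}$ we have both $m^{-1}\sum_if_i\ge8/\alpha$ and $m^{-1}\sum_i(f_i-1/t)_+\le1$. On this event,
\[
 \EE\Big[\sum_iX_i\,\Big|\,\xi\Big]=\sum_i\min(1,tf_i)\ge4mt/\alpha\ge4/\alpha .
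\]
Given $\xi$, the $X_i$ are independent. By Chebyshev's inequality, $\sum_iX_i\ge2mt/\alpha$ with conditional probability at least $1-\alpha\ge1/2$. In that case at least $2mt/\alpha$ of the $p$-values are at most $2t$, so $\BH(\alpha)$ makes a rejection.

Each $t$ thus forces a rejection with probability at least $\alpha^{1+\epsilon/2}$, independently of the others. Since $|\mathcal T|\ge s/16$, we conclude that $\gamma^0_{\DD_\alpha}(\alpha)\ge1-\exp(-\alpha^{-\epsilon/2}/32)\to1$. \qed

\section{Proof of Proposition \ref{prop:sharp}}

The upper bounds are parts (a) and (c) of Theorem \ref{thm:main}. On the complete graph with $\omega$ nodes, the construction in the proof of Theorem \ref{thm:cover} gives $\gamma_\DD^0(\alpha)\ge\min(1,\alpha L_\omega)$.

It remains to obtain $\alpha\log(1/\alpha)$ on a bipartite graph. As in \citet{Su18}, the non-nulls will make BH stop at the smallest null $p$-value. Here they must do so while being mutually independent.

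Let $M=\lfloor1/(\alpha\log(1/\alpha))\rfloor$ and $m=n+M-1$. For the $n$ nulls, take independent uniforms and replace those above $\alpha M/m$ by $1$. For the non-nulls, take $\alpha(r+1-Y_r)/m$ for $r=2,\dots,M$, where the $Y_r$ are independent Bernoulli$(\alpha)$ variables. Under any coupling of the two groups, the complete bipartite graph between them is a dependency graph.

Let $E_r$ be the event that exactly one null is below $1$ and that it lies in $(\alpha(r-1)/m,\alpha r/m]$. Let $E_r'$ be the event that $Y_r=1$ and all the other $Y_j$ are $0$. Both have probability at least $\theta=(n/m)\,\alpha(1-\alpha M)$. The $E_r$ are disjoint and so are the $E'_r$, so we can couple the groups with $\PP(E_r\cap E_r')\ge\theta$ for all $r=2,\dots,M$.

On $E_r\cap E_r'$, exactly $r$ of the $p$-values are at most $\alpha r/m$, and for $r<j\le m$ at most $j-1$ are at most $\alpha j/m$. So BH makes $r$ rejections, one of them false. Hence $\FDR\ge\theta(L_M-1)$. Letting $n\to\infty$ gives $\alpha(1-\alpha M)(L_M-1)\sim\alpha\log(1/\alpha)$. \qed

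\end{document}
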